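# Dropout-Robust Sortition with Alternates

Claude

*Autonomous unpublished manuscript*

## Abstract

Organizers of citizens' assemblies can prepare for dropouts in two ways. They can over-recruit a *robust panel* and keep whoever comes, or they can recruit *alternates* and decide later whom to seat. Gambhir, Flanigan and Roth (2025) optimized fractional robust panels against an adversary who correlates dropouts arbitrarily, and asked how the two approaches compare. We study alternates against the same adversary, in the form where the organizer invites a reserve and may seat any subset of those who appear. Let $m$ be the number of groups with quotas. Our main theorem is that, with fractional seating, the worst correlation is at most $8m$ times as harmful as a single common shock, whatever the pool size, panel size and dropout probabilities. This yields a polynomial-time lottery over reserves that respects given bounds on selection probabilities. Its loss is at most $8m$ times the optimum, plus a rounding error that vanishes as the quotas grow. Under the planted dense subgraph conjecture, no polynomial-time algorithm achieves a factor $m^{1-\varepsilon}$. When the reserve is at most a constant multiple of the smallest upper quota, we give an additive approximation scheme for the fractional problem. Finally, when no positive minimum selection probability is required, the fractional optima with and without alternates, $\mathrm{OPT}$ and $\mathrm{ROB}$, satisfy $\mathrm{ROB}^2\le 2m\cdot\mathrm{OPT}$. The constant $2$ is best possible.

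## 1 Introduction

A *citizens' assembly* is a group of ordinary people, chosen by lot, who deliberate on a policy question. *Sortition* is the task of drawing this ***panel*** from a ***pool*** of volunteers. Following earlier work (Flanigan et al., 2021; Baharav and Flanigan, 2024; Gambhir et al., 2025), we judge a sortition procedure by three ideals.

**I) Panel size.** The panel should have a prescribed number $k$ of members.

**II) Representation.** For each of $m$ groups, the number of panelists in the group should lie between a lower and an upper *quota*.

**III) Equality.** Each volunteer's chance of being selected should lie in a prescribed interval $[\alpha,\beta]$.

**The alternates problem.** Ideals I and II can be lost when selected people fail to appear. The two known remedies have been analyzed under different assumptions. Assos et al. (2025) choose *alternates*, who are seated as needed. They assume independent dropouts and use integer programming. Gambhir et al. (2025) choose a *robust panel*, all of whose surviving members are seated. Their algorithm runs in polynomial time and respects ideal III. It also faces a much stronger adversary, who may shift each dropout probability by $\gamma$ and correlate the dropouts in any way. They observe that alternates are the more powerful tool, and they list formalizing the difference as an open problem.

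**Our goal.** We want to understand alternates against this adversary. We let the organizer invite a ***reserve*** of at most $B$ people and form the panel from those who appear, as a court does with a jury.[^1] The *loss* is the expected largest relative quota violation. There are two gaps to close.

[^1]: Every scheme with a panel and a list of alternates is a special case, so our lower bounds on loss apply to all of them. Our main algorithm uses the full freedom: it does not promise a seat to everyone who appears. Section 5.3 discusses such promises.

**Gap 1.** *Computing robust alternates.* We know of no efficient algorithm that approximates the best reserve under correlated dropouts. Planning for independent dropouts gives no such guarantee. With one seat and $n$ candidates who each drop out with probability $1/2$, the loss is $2^{-n}$ under independence and $1/2$ in the worst case.

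**Gap 2.** *Measuring what alternates gain.* Robust panels are simpler to administer. An organizer should know how much this simplicity can cost.

### 1.1 Approach and Contributions

Write $L(y,D)$ for the least violation attainable from a fractional reserve $y$ once the set $D$ has dropped out. Our problem is
$$\mathrm{OPT}=\min_{y}\ \max_{\delta}\ \mathbb E_{D\sim\delta}\,L(y,D).$$
This value is a lower bound on the worst-case loss of every lottery over actual reserves. Let $\mathrm{ROB}$ be the corresponding optimum for fractional robust panels.

*Key challenge 1.* The algorithm of Gambhir et al. relies on computing the adversary's best response. This is possible because the violation of a robust panel is a maximum of $2m$ linear functions of $D$. With alternates, it is the value of a linear program with up to exponentially many linear pieces. Even the best response becomes hard to approximate (Theorem 5(b), under a complexity assumption).

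**Contribution I: One common shock is nearly the worst case.** Draw a single uniform $\theta\in[0,1]$, and remove everyone whose dropout probability exceeds $\theta$. We prove that no distribution with the same marginals causes more than $8m$ times the loss of this *common shock* (Theorem 1). The dependence on $m$ must be linear. The inequality is not special to sortition: it holds for every nonnegative convex cost that depends on the seated members through $m$ linear functions.

*Key challenge 2.* The common shock tests a reserve on at most $n+1$ nested dropout sets, and from these we must control all $2^n$ sets. A union bound loses a factor $n$. We instead examine the *differences* between the optimal seatings at successive shock levels. At each level, we charge each person for the largest share of that difference for which they can be responsible. These shares sum to at most $m$.

**Contribution II: An algorithm with an essentially optimal ratio.** Our selection algorithm has two steps.

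***Step 1: Compute a fractional reserve.*** Theorem 1 comes with a linear upper bound on $L$, which we use in place of a best response. In time polynomial in the input and $1/\varepsilon$, we obtain loss at most $8m\cdot\mathrm{OPT}+\varepsilon$, for all $\gamma,\alpha,\beta,B$ (Theorem 2). If $B$ is at most a constant times the smallest upper quota $u_{\min}$, a second method obtains $\mathrm{OPT}+\varepsilon$ in polynomial time for each fixed $\varepsilon$ (Theorem 3).

***Step 2: Round.*** We draw an actual reserve with exactly these selection probabilities, and later seat an actual panel. With $|F|$ features, this adds $O(\sqrt{\log(2m)/u_{\min}})+|F|/u_{\min}$ to the loss (Theorem 4).

Under the planted dense subgraph conjecture, no polynomial-time algorithm replaces $8m$ by $m^{1-\varepsilon}$. This holds for every fixed $\gamma>0$, even when all estimated dropout probabilities are equal (Theorem 5(a)).

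**Contribution III: Alternates versus robust panels.** For $\alpha=0$ we prove $\mathrm{OPT}\ge \mathrm{ROB}^2/(2m)$, with the best possible constant (Theorem 6). So alternates can square the loss and divide it by $2m$, and they can do no more. With equal known dropout rates and exact, satisfiable quotas, they gain at most a factor $|F|$, and in balanced instances nothing (Proposition 7).

Since $L\le1$, our multiplicative bounds are informative when $\mathrm{OPT}$ is of order $1/m$ or less. Theorem 3 covers larger losses, at a higher running time.

### 1.2 Additional Related Work

The common shock is known as the comonotone coupling. It is exactly the worst case for supermodular costs (Lovász, 1983; Agrawal et al., 2010). Lu et al. (2015) use this in facility location, and Long et al. (2024) characterize supermodularity for two-stage linear programs. A recent preprint (arXiv:2612.43634) shows that, among independence systems, matroids are exactly those for which this coupling is always worst. Overlapping quotas need not give a supermodular cost. Theorem 1 bounds the error of the comonotone coupling without any such assumption. Agrawal et al. (2010) compare the worst coupling with the independent one. Bertsimas and Goyal (2010) compare static and adaptive solutions under geometric assumptions on the uncertainty set.

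Several of our tools are standard. Linear upper bounds under fixed marginals appear in Meilijson and Nádas (1979). The shares above are $\ell_1$ sensitivities, from the coreset literature (Dasgupta et al., 2009; Langberg and Schulman, 2010). Solving games by no-regret learning follows Freund and Schapire (1999) and Zinkevich (2003). Theorem 3 uses Maurey's sampling argument; see also Althöfer (1994). Our two rounding methods were used in sortition by Gambhir et al. (2025) and Flanigan et al. (2020). Dense subgraphs were used to prove hardness of interdiction by Chestnut and Zenklusen (2017).

## 2 Model

**Instance.** The pool $N$ has $n$ members. Each feature in a set $F$ partitions $N$ into groups, and $N_1,\dots,N_m$ lists all these groups. Group $j$ has integer quotas $0\le \ell_j\le u_j$ with $u_j\ge1$. As in Assos et al. (2025), a lower quota may be zero. Let $u_{\min}=\min_j u_j$. For a vector $z$, write $z(S)=\sum_{i\in S}z_i$.

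**Panel size as a quota.** One feature has the single group $N$, with both quotas equal to $k$.

**Selection probabilities.** A *procedure* draws a reserve $A\subseteq N$ with $|A|\le B$, where $B$ is an integer. It then observes the dropouts $D$ and seats a panel $K\subseteq A\setminus D$. It is *$(\alpha,\beta)$-equal* if $\Pr[i\in A]\in[\alpha,\beta]$ for all $i$. As in Gambhir et al., equality concerns the initial draw.

### 2.1 Distributional Dropout Adversary

Given estimates $\tilde d\in[0,1]^n$ and a radius $\gamma\in[0,1]$, let
$$\mathcal D=\{d\in[0,1]^n:\ \|d-\tilde d\|_\infty\le\gamma,\ \ d(N)=\tilde d(N)\}.$$
The adversary chooses from the set $\Delta$ of all distributions over subsets of $N$ whose marginals lie in $\mathcal D$. It knows the procedure, but $D$ is drawn independently of $A$. This is the adversary of Gambhir et al.

### 2.2 Loss of a (Fractional) Reserve

The *violation* of a fractional panel $z\in[0,1]^n$ is
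$$h(z)=\max_j\ \frac{\max\{\ell_j-z(N_j),\ z(N_j)-u_j\}}{u_j}.$$
The size quota gives $h\ge0$ and $h(0)=1$. For a fractional reserve $y\in[0,1]^n$, define
$$L(y,D)=\min\{h(z):\ 0\le z\le y,\ z_i=0\text{ for }i\in D\},\qquad \mathcal L(y)=\max_{\delta\in\Delta}\mathbb E_{D\sim\delta}L(y,D).$$
The function $L$ takes values in $[0,1]$, is convex in $y$, and is nondecreasing in $D$.

**Action spaces.** Let $\mathcal Y=\{y\in[\alpha,\beta]^n: y(N)\le B\}$, assumed nonempty. Let $p\setminus D$ be $p$ with the coordinates in $D$ set to zero. Define
$$\mathrm{OPT}=\min_{y\in\mathcal Y}\mathcal L(y),\qquad \mathrm{ROB}=\min_{p\in\mathcal Y}\max_{\delta\in\Delta}\mathbb E_{D\sim\delta}\,h(p\setminus D).$$
Clearly $\mathrm{OPT}\le\mathrm{ROB}$. For $B=n$, $\mathrm{ROB}$ is the value computed by Gambhir et al.

Every $(\alpha,\beta)$-equal procedure has worst-case loss at least $\mathrm{OPT}$. Indeed, $y=\mathbb E[\mathbf 1_A]$ lies in $\mathcal Y$, and $z=\mathbb E[\mathbf 1_K\mid D]$ is feasible for $L(y,D)$. Jensen's inequality gives $\mathbb E[h(\mathbf 1_K)\mid D]\ge L(y,D)$.

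**Duality.** Let $V\subseteq\mathbb R^n$ be the span of the group indicators, so $\dim V\le m$. The function $h$ is a maximum of $2m$ affine functions. For a probability vector $q$ on these functions, write their $q$-average as $b(q)-c(q)\cdot z$. Then $c(q)\in V$ and $|c_i(q)|\le 1/u_{\min}$. With $x^+=\max(x,0)$, we have
$$b(q)-c(q)\cdot z\le h(z)\quad\text{for all }z,\tag{1}$$
$$L(y,D)=\max_q\Big[b(q)-\sum_{i\notin D}y_i\,c_i(q)^+\Big].\tag{2}$$
Equation (2) is the minimax theorem applied to $z$ and $q$.

## 3 Our Optimization Algorithm

### 3.1 Algorithm

For $d\in[0,1]^n$, let $D_\theta=\{i:d_i>\theta\}$. If $\theta$ is uniform on $[0,1]$, then $D_\theta$ has marginals $d$. The loss under this common shock is
$$\Psi(y,d)=\int_0^1L(y,D_\theta)\,d\theta .$$
It can be evaluated by solving at most $n+1$ linear programs.

**Theorem 1 (Common shock).** *For all $y,d\in[0,1]^n$, there are $g\ge0$ and $w\in[0,1]^n$, computable in polynomial time for rational input, such that*

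*(a) $L(y,D)\le g+w(D)$ for every $D\subseteq N$;*

*(b) $g+w\cdot d\le 8m\,\Psi(y,d)$.*

*Consequently, every distribution with marginals $d$ satisfies*
$$\mathbb E\,L(y,D)\le 8m\,\Psi(y,d).$$
*This last inequality also holds if $h$ is replaced by $z\mapsto H(Mz)$, for any matrix $M\in\mathbb R^{m\times n}$ and any convex $H:\mathbb R^m\to[0,\infty)$.*

*Proof sketch.* Let $z^r$ be an optimal seating at shock level $2^{-r}$. Fix $D$ and an optimal $c=c(q)$ in (2). The quantity $\Gamma_r=\sum_i|(z^r_i-z^{r+1}_i)c_i|$ plays two roles. The damage done by $D$ at level $r$ is at most $\Gamma_r$ times the total sensitivity of $D$. On the other hand, choosing the better of $z_i^r$ and $z_i^{r+1}$ for each person creates a surplus of $\Gamma_r/2$. We mix the levels so that surplus and damage cancel. Appendix A.1 has the proof. ∎

The factor must be at least $m-1$. Take $k=m-1$ people, each alone in a group with quotas $[1,1]$, and let $d_i=1/k$. The common shock causes loss $1/k$, while removing one random person causes loss $1$.

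We call $(g,w)$ a *certificate* at $(y,d)$. In our algorithm both players take gradient steps, on different objectives. The organizer descends the lower bound $\Psi$, and the adversary ascends the upper bound given by the certificate.

> **Algorithm 1: Reserve-Optimizer**
>
> 1. Set $y^1=(\alpha,\dots,\alpha)$, $d^1=\tilde d$ and $\eta=1/\sqrt T$.
> 2. For $t=1,\dots,T$:
>    - Compute a certificate $(g^t,w^t)$ at $(y^t,d^t)$.
>    - Using (2), compute a subgradient $v^t$ of $\Psi(\cdot,d^t)$ at $y^t$.
>    - Set $y^{t+1}=\mathrm{Proj}_{\mathcal Y}(y^t-\eta v^t)$ and $d^{t+1}=\mathrm{Proj}_{\mathcal D}(d^t+\eta w^t)$.
> 3. Return $\hat y=\frac1T\sum_t y^t$ and $U=\max_{d\in\mathcal D}\frac1T\sum_t(g^t+w^t\cdot d)$.

### 3.2 Convergence and Efficiency

**Theorem 2 (Approximation).** *With $T=\Theta(m^2n^2/\varepsilon^2)$, Algorithm 1 can be implemented in time polynomial in the input size and $1/\varepsilon$. It returns $\hat y\in\mathcal Y$ and $U$ with*
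$$\mathrm{OPT}\le\mathcal L(\hat y)\le U\le 8m\cdot\mathrm{OPT}+\varepsilon .$$

*Proof sketch.* Theorem 1(b) links the regret bounds of the two players. See Appendix A.2. ∎

If no quota is tiny compared with the budget, the factor $8m$ can be removed.

**Theorem 3 (Near-optimality).** *Let $J=\lceil (B/(2\varepsilon u_{\min}))^2\rceil$. A reserve $y\in\mathcal Y$ with $\mathcal L(y)\le\mathrm{OPT}+\varepsilon$ can be found by one linear program with $O(n(2m)^J)$ variables and constraints. An exactly optimal $y$ can be found by one with $O(n(n+2m)^{2m})$ variables and constraints.*

*Proof sketch.* Restrict $q$ in (2) to a finite set that does not depend on $y$ or $D$, and then dualize the adversary. See Appendix A.3. ∎

## 4 Guarantees on Ideals I–III

**Our selection algorithm.** Given $y$ from Theorem 2 or 3, the procedure *Reserve-Pipage* draws $A$ from $y$ by pipage rounding (Gandhi et al., 2006). After the dropouts, it computes an optimal fractional panel on $A\setminus D$. It rounds that panel to $K$ by the method of Beck and Fiala (1981).

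**Theorem 4 (Panel size, representation and equality).** *For every $y\in\mathcal Y$, Reserve-Pipage runs in polynomial time, always has $|A|\le B$, and is $(\alpha,\beta)$-equal. For every $\delta\in\Delta$,*
$$\mathbb E\,h(\mathbf 1_K)\le\mathcal L(y)+O\!\left(\sqrt{\frac{\log (2m)}{u_{\min}}}\right)+\frac{|F|}{u_{\min}} .$$

*Proof sketch.* For each $D$, reweight the optimal fractional panel onto the sampled reserve and apply concentration. See Appendix B. ∎

The left side is the expected maximum violation over all quotas, including the size quota, of the panel that actually sits.

## 5 Fundamental Tradeoffs

### 5.1 Efficiency versus Loss

We use the following case of the planted dense subgraph conjecture (Bhaskara et al., 2010; Chlamtáč et al., 2012).

**Conjecture (PDS).** *For every sufficiently small constant $a>0$, no randomized polynomial-time algorithm distinguishes the following graphs on $\nu$ vertices with probability $1-o(1)$.*

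- *Null: each edge appears independently with probability $\nu^{a-1}$.*
- *Planted: each vertex joins a set $Z$ independently with probability $\nu^{a-1}$. Edges inside $Z$ then appear independently with probability $\nu^{-a+a^2/2}$, and all other edges are as in the null case.*

Dhawan et al. (2023, Theorem 2.2) prove that polynomial tests of degree $\nu^{o(1)}$ fail for these parameters.

We also use a worst-case assumption. *Almost-ETH* (Manurangsi, 2026) says that, for every constant $\xi>0$, 3SAT on $\nu$ variables has no $O(2^{\nu^{1-\xi}})$-time algorithm.

**Theorem 5 (Hardness).** *Fix $\varepsilon\in(0,1)$ and a rational $\gamma\in(0,1]$. The following hold even when $\alpha=0$, $\beta=1$ and all $\tilde d_i$ are equal.*

*(a) Under PDS, no randomized polynomial-time algorithm outputs, on every instance, a reserve $y\in\mathcal Y$ with*
$$\max_{\delta\in\Delta}\ \mathbb E\,L(y,D)\le m^{1-\varepsilon}\,\mathrm{OPT}+m^{-\varepsilon}.$$
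*The expectation includes the algorithm's coins, so this covers lotteries over actual reserves.*

*(b) Under Almost-ETH, no deterministic polynomial-time algorithm estimates $\mathrm{OPT}$ within a factor $2^{(\log m)^{1-\varepsilon}}$. This holds even with $B=n$ and only two features besides panel size.*

*Proof sketch.* Seats are the edges of a graph. A vacant seat can be refilled through either endpoint, and each vertex has an upper quota. A small dropout set is then harmful only if it contains a dense subgraph. For (a), we combine many graphs and let the budget pay for the protection of only a few. A good reserve reveals which graph is planted. See Appendix C.1. ∎

### 5.2 Alternates versus Robust Panels

Under independent dropouts, alternates can be exponentially better than robust panels. Take only the size quota, with $n=B=2k$ and dropout probability $1/4$. Alternates have loss $e^{-\Omega(k)}$, while every actual robust panel has loss $\Omega(1/\sqrt k)$. Against correlated dropouts, the gain is at most quadratic.

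**Theorem 6 (The value of alternates).** *If $\alpha=0$, then*
$$\mathrm{ROB}^2\le 2m\cdot\mathrm{OPT}.$$
*The constant $2$ cannot be lowered, even for $\gamma=0$. The ratio $\mathrm{ROB}/\mathrm{OPT}$ is unbounded already for $m=5$.*

*Proof sketch.* The optimal seating at shock level $\theta$ uses only people with $d_i\le\theta$. Used as a robust panel, it loses at most $m\theta$ more. Integrating over $\theta$ gives the inequality. Appendix C.2 has the proof and the matching instances. ∎

Those instances have very unequal dropout rates. With equal rates, alternates are worth much less.

**Proposition 7 (Equal rates).** *Let $\gamma=\alpha=0$, $\beta=1$, $B\ge k$ and $\tilde d_i=d_0$ for all $i$. Suppose that $\ell_j=u_j$ for all $j$, and that some fractional panel meets all quotas. Let $v$ be the largest number of groups in one feature. Then*
$$\min\{1,d_0v\}\le\mathrm{OPT}\le\mathrm{ROB}\le\min\{1,\ d_0m,\ d_0k/u_{\min}\}.$$
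*Hence $\mathrm{ROB}\le|F|\cdot\mathrm{OPT}$, and $\mathrm{ROB}=\mathrm{OPT}$ if $u_{\min}=k/v$.*

*Proof.* Remove each of the $v$ groups of that feature with probability $\min\{d_0,1/v\}$, on disjoint events. Add further dropouts if needed to reach marginals $d_0$. Each removal forces violation $1$, which proves the lower bound.

If $p$ meets the quotas, then $h(p\setminus D)=\max_jp(D\cap N_j)/u_j$. This is at most each of $1$, $\sum_jp(D\cap N_j)/u_j$ and $p(D)/u_{\min}$. Take expectations, and note that $m\le|F|v$. ∎

### 5.3 Guaranteed Seats

An organizer may promise a seat to every original panelist who appears. The fractional algorithm of Theorem 3 extends to this setting (Appendix A.3). However, the loss of a given plan can then no longer be estimated efficiently within any finite factor, unless P = NP.

**Proposition 8.** *Suppose a quota-satisfying panel and a set of alternates are given, and panelists who appear must be seated. Deciding whether the worst-case loss is zero is coNP-hard, even if alternates may be seated fractionally.*

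The proof is in Appendix C.3.

## 6 Future Work

Our hardness results use the adversary's freedom to move probability between people. We do not know the best polynomial-time ratio at $\gamma=0$. The best factor in Theorem 1 lies between $m-1$ and $8m$. Theorem 4 assumes that the adversary does not see the drawn reserve, and it would be useful to remove this assumption. Finally, we have run no experiments. Since $\Psi$ and the certificate bracket the worst-case loss at given marginals, real pools could show how far typical instances are from the factor $8m$.

## A Supplemental Materials from Section 3

### A.1 Proof of Theorem 1

For $x\in\mathbb R^n$, define the *sensitivity* of person $i$ by
$$\sigma_i(x)=\max\Big\{x_ic_i:\ c\in V,\ \sum_l|x_lc_l|\le1\Big\}.$$
This is a linear program, and $\sigma_i(x)=0$ when $x_i=0$. By symmetry and scaling,
$$|x_ic_i|\le\sigma_i(x)\sum_l|x_lc_l|\qquad\text{for all }c\in V.\tag{3}$$
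The next lemma is the usual consequence of Auerbach's lemma.

**Lemma 9.** $\sum_i\sigma_i(x)\le m$.

*Proof.* The space $\{(x_lc_l)_l:c\in V\}$ has dimension $m'\le m$. Give it the $\ell_1$ norm, and choose unit vectors $e^1,\dots,e^{m'}$ that maximize the absolute determinant with respect to a fixed basis. By Cramer's rule, every vector in the unit ball is a combination of them with coefficients in $[-1,1]$. So $\sigma_i(x)\le\sum_t|e^t_i|$. Summing over $i$ gives $m'$. ∎

**The certificate.** Let $R\ge1$ be the least integer such that $2^{-R}$ is below every positive $d_i$. For $r=0,\dots,R$, let $z^r$ attain $g_r:=L(y,D_{2^{-r}})$. Put $z^{R+1}=0$ and $g_{R+1}=h(0)$. Then $h(z^r)=g_r$ and $g_0\le g_1\le\dots\le g_{R+1}$. Define
$$x^r=z^r-z^{r+1},\qquad g=g_0,\qquad w_i=2\sum_{r=0}^R(g_{r+1}-g_0)\,\sigma_i(x^r).$$
Computing these takes polynomially many linear programs.

**Proof of (b).** The vector $x^r$ is supported on $\{i:d_i\le2^{-r}\}$. By Lemma 9, $\sum_id_i\sigma_i(x^r)\le m2^{-r}$. For $r=R$ this sum is zero. Therefore
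$$w\cdot d\le 2m\sum_{r=0}^{R-1}2^{-r}(g_{r+1}-g_0).$$
We have $L(y,D_\theta)\ge g_0$ for all $\theta$. On the interval $(2^{-r-2},2^{-r-1}]$, which has length $2^{-r}/4$, we have $L(y,D_\theta)\ge g_{r+1}$. These intervals are disjoint, so
$$\Psi(y,d)-g_0\ge\frac14\sum_{r=0}^{R-1}2^{-r}(g_{r+1}-g_0).$$
Thus $g+w\cdot d\le g_0+8m(\Psi(y,d)-g_0)\le 8m\Psi(y,d)$.

**Proof of (a).** Fix $D$, and let $(b,c)$ attain the maximum in (2). For $0\le r\le R$, put
$$\Gamma_r=\sum_{i\in N}|x^r_ic_i|,\qquad \omega_r=2\sum_{i\in D}\sigma_i(x^r).$$
Let $\rho\in\{0,\dots,R+1\}$ be the least index with $\sum_{r=\rho}^R\omega_r\le1$, and let $\omega_*=1-\sum_{r=\rho}^R\omega_r$. Define
$$\varphi_i=\omega_*z_i^\rho c_i+\sum_{r=\rho}^R\omega_r\max\{z_i^rc_i,\ z_i^{r+1}c_i\}.$$
This is a convex combination of the numbers $z_i^rc_i$ with $r\ge\rho$. Since $0\le z_i^r\le y_i$,
$$\varphi_i\le y_ic_i^+.\tag{4}$$

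Next, $z^r=x^r+\dots+x^R$, so $\varphi_i\le\sum_{r=\rho}^R|x_i^rc_i|$. Summing over $D$ and using (3),
$$\sum_{i\in D}\varphi_i\le\frac12\sum_{r=\rho}^R\omega_r\Gamma_r.\tag{5}$$

By (1), $c\cdot z^r\ge b-g_r$. The identity $\max\{s,t\}=(s+t+|s-t|)/2$ then gives
$$\sum_{i\in N}\max\{z_i^rc_i,\ z_i^{r+1}c_i\}=\frac{c\cdot z^r+c\cdot z^{r+1}+\Gamma_r}{2}\ \ge\ b-g_{r+1}+\frac{\Gamma_r}2 .$$
Hence
$$\sum_{i\in N}\varphi_i\ge b-\omega_*g_\rho-\sum_{r=\rho}^R\omega_rg_{r+1}+\frac12\sum_{r=\rho}^R\omega_r\Gamma_r.\tag{6}$$

Subtract (5) from (6). The terms $\Gamma_r$ cancel, and (2) and (4) give
$$L(y,D)\le b-\sum_{i\notin D}\varphi_i\le g_0+\omega_*(g_\rho-g_0)+\sum_{r=\rho}^R\omega_r(g_{r+1}-g_0).$$
If $\rho=0$, the middle term vanishes. Otherwise the minimality of $\rho$ gives $\omega_*<\omega_{\rho-1}$. In both cases,
$$L(y,D)\le g_0+\sum_{r=0}^R\omega_r(g_{r+1}-g_0)=g+w(D).$$

Since $L\le1$, replacing each $w_i$ by $\min\{w_i,1\}$ preserves (a) and (b). Taking expectations in (a) gives the stated consequence.

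**General convex costs.** Let $h(z)=H(Mz)$, and let $V$ be the row space of $M$. For each $D$, the argument above needs only a pair $(b,c)$ with $c\in V$ that satisfies (1) and $L(y,D)=b-\sum_{i\notin D}y_ic_i^+$.

Let $z^*$ attain $L(y,D)$. By the optimality condition for convex minimization, $H$ has a subgradient $\xi$ at $Mz^*$ such that $z^*$ minimizes $\xi\cdot Mz$ over the same box. Take $c=-M^{\top}\xi$ and $b=H(Mz^*)-\xi\cdot Mz^*$, and omit the truncation of $w$. ∎

### A.2 Proof of Theorem 2

By (2), $L(\cdot,D)$ has a subgradient in $[-1,0]^n$ at every point, and so does $\Psi(\cdot,d)$. Thus $\|v^t\|_2^2\le n$ and $\|w^t\|_2^2\le n$. The sets $\mathcal Y$ and $\mathcal D$ have squared diameter at most $n$. The regret bound for projected subgradient descent (Zinkevich, 2003) gives each player total regret at most $n/(2\eta)+\eta nT/2=n\sqrt T$.

Let $\delta\in\Delta$ have marginals $d$. By convexity and Theorem 1(a),
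$$\mathbb E_\delta L(\hat y,D)\le\frac1T\sum_t\mathbb E_\delta L(y^t,D)\le\frac1T\sum_t(g^t+w^t\cdot d)\le U.$$

Let $y^*$ attain $\mathrm{OPT}$. Apply in turn the adversary's regret bound, Theorem 1(b), and the organizer's regret bound:
$$\begin{aligned}
U&\le\frac1T\sum_t(g^t+w^t\cdot d^t)+\frac n{\sqrt T}\\
&\le\frac{8m}T\sum_t\Psi(y^t,d^t)+\frac n{\sqrt T}\\
&\le\frac{8m}T\sum_t\Psi(y^*,d^t)+\frac{(8m+1)n}{\sqrt T}.
\end{aligned}$$
The common shock with marginals $d^t$ belongs to $\Delta$, so $\Psi(y^*,d^t)\le\mathrm{OPT}$. This proves the bound.

To control bit lengths, take $T$ to be a perfect square and round the entries of $v^t$ and $w^t$ up to multiples of $1/T$. This preserves Theorem 1(a) and adds $O(mn/T)$ to the bound on $U$. Each projection shifts all coordinates by a common amount and clips them to their intervals. It therefore multiplies the common denominator by at most $n$. So all iterates have polynomial bit length. ∎

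### A.3 Proof of Theorem 3

For a finite set $\mathcal Q$ of probability vectors, let $L_{\mathcal Q}\le L$ be the maximum in (2) restricted to $\mathcal Q$.

**The linear program.** By linear programming duality, the largest value of $\mathbb E L_{\mathcal Q}(y,D)$ under marginals $d$ is the least value of $g+w\cdot d$ over all $(g,w)\in\mathbb R^{1+n}$ with $g+w(D)\ge L_{\mathcal Q}(y,D)$ for every $D$. Choosing the worst $D$ person by person turns these constraints into
$$g+\sum_i\min\{w_i,\ y_ic_i(q)^+\}\ge b(q)\qquad\text{for all }q\in\mathcal Q.\tag{7}$$
Since $\mathcal D$ is compact and convex, the maximum over $d$ and the minimum over $(g,w)$ can be exchanged. So we minimize $g+\max_{d\in\mathcal D}w\cdot d$ over $y\in\mathcal Y$ and $(g,w)$, subject to (7). Introduce a variable for each minimum in (7) and dualize the maximum over $\mathcal D$. The result is a linear program with $O(n|\mathcal Q|)$ variables and constraints.

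**Approximate solution.** Let $\mathcal Q$ consist of the probability vectors whose entries are multiples of $1/J$. There are at most $(2m)^J$ of them. Given an optimal $q$ in (2), let $\hat q\in\mathcal Q$ be the empirical distribution of $J$ independent samples from $q$. Then $\mathbb Eb(\hat q)=b(q)$. Also, $X=c_i(\hat q)$ has mean $c_i(q)$ and standard deviation at most $1/(u_{\min}\sqrt J)$. Hence
$$\mathbb EX^+-(\mathbb EX)^+=\tfrac12\big(\mathbb E|X|-|\mathbb EX|\big)\le\frac1{2u_{\min}\sqrt J}.$$
Since $y(N)\le B$, we get $L_{\mathcal Q}\ge L-\varepsilon$.

**Exact solution.** The hyperplanes $c_i(q)=0$ cut the simplex into cells. On each cell the objective in (2) is linear. Let $\mathcal Q$ be the set of all vertices of these cells. Then $L_{\mathcal Q}=L$ and $|\mathcal Q|\le(n+2m)^{2m}$. ∎

**Remark (guaranteed seats).** Let a plan be a pair $(p,y)$ with $y\in\mathcal Y$ and $\alpha\le p_i\le y_i$. Require $p_i\le z_i\le y_i$ for $i\notin D$. In (2) and (7), replace $y_ic_i^+$ by $p_ic_i+(y_i-p_i)c_i^+$. This is linear in $(p,y)$ for fixed $q$, and the term $p_ic_i$ causes no sampling error in expectation. The proof is otherwise unchanged.

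## B Supplemental Materials from Section 4

We use two known polynomial-time rounding results.

- *Pipage rounding* (Gandhi et al., 2006). Given $y\in[0,1]^n$, it returns $X\in\{0,1\}^n$ with $\mathbb EX=y$ and $X(N)\le\lceil y(N)\rceil$. For weights $a_i\in[0,1]$, the sum $S=\sum_ia_iX_i$ obeys the Chernoff bound $\Pr[|S-\mathbb ES|\ge t]\le2\exp(-t^2/(2\mathbb ES+2t/3))$.
- *Beck–Fiala rounding* (Beck and Fiala, 1981). If each person lies in at most $|F|$ groups, any $z\in[0,1]^n$ can be rounded to a set within its support so that each group count changes by at most $|F|$.

*Proof of Theorem 4.* Let $X=\mathbf 1_A$. The budget and equality claims follow from the first result.

Fix $D$, and let $z$ attain $L(y,D)$. Since $h(z)\le1$, we have $z(N_j)\le2u_j$. Put $z_i'=X_iz_i/y_i$, with $z_i'=0$ when $y_i=0$. Then $z'$ is feasible for $L(X,D)$ and $\mathbb Ez'=z$. For $t\in[0,1]$,
$$\Pr\Big[\max_j\frac{|z'(N_j)-z(N_j)|}{u_j}\ge t\Big]\le2m\,e^{-t^2u_{\min}/5}.$$
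The difference $L(X,D)-L(y,D)$ is at most this maximum, and at most $1$. Integrating over $t$ bounds its expectation by $O(\sqrt{\log(2m)/u_{\min}})$. The second result gives $h(\mathbf 1_K)\le L(X,D)+|F|/u_{\min}$. Finally, average over $D\sim\delta$, which is independent of $X$. ∎

## C Supplemental Materials from Section 5

In the constructions below, each feature is completed to a partition by one extra group with quotas $[0,k]$. Such a group never affects $h$, because the size quota dominates it.

### C.1 Proof of Theorem 5

Call a set of edges *$C$-assignable* if each edge can be assigned to one of its endpoints, with at most $C$ edges per vertex. By Hall's theorem, this fails only if some vertex set $X$ spans more than $C|X|$ of those edges.

#### Part (a)

Fix a sufficiently small rational $a<\varepsilon/7$. Put
$$Q=\lceil\nu^a\rceil,\qquad s=\lceil\nu^{a+a^2/2}\rceil,\qquad C=\lceil2/a\rceil .$$
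Given a challenge graph, place it at a uniformly random position $t^*\in[Q]$. Fill the other positions with independent null graphs on disjoint vertex sets. Let $E_t$ be the edge set at position $t$, let $E=\bigcup_tE_t$, and let $W=|E|$. In the planted case, let $E^*$ be the set of edges inside $Z$.

With probability $1-o(1)$, the following hold.

1. In both cases, $W=\Theta(\nu^{1+2a})$.
2. In the planted case, $s/3\le|E^*|\le s$ and $|Z|=o(s)$.
3. In the planted case, every set of at most $\nu^{1-2a}$ edges of $E\setminus E^*$ is $C$-assignable.

The first two follow from Chernoff bounds. For the third, consider one null graph and $x\le\nu^{1-2a}$. The probability that some $x$ vertices span at least $Cx$ edges is at most
$$\nu^x\Big(\frac{e\,x\,\nu^{a-1}}{2C}\Big)^{Cx}\le\nu^{x-aCx}\le\nu^{-x}.$$
The same bound holds for the planted graph with $E^*$ removed. Sum over $x$ and over the $Q$ graphs.

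**The instance.** The groups are as follows.

| Group | Indexed by | Quotas |
|---|---|---|
| $G_e$ | edges $e\in E$ | $[1,1]$ |
| $G_v$ | vertices $v$ | $[0,C]$ |
| $H_t$ | $t\in[Q]$ | $[0,s]$ |
| $P_{t,l}$ | $t\in[Q],\ l\in[W]$ | $[s,s]$ |

For each edge $e$ there is one *regular*, who lies in $G_e$ and in no other listed group. There are also $s\nu$ people of each of the following *abundant* types, described by their groups:

- $\{G_e,G_v\}$, for each edge $e$ and endpoint $v$;
- $\{G_e,H_t\}$, for each $e\in E_t$;
- the *bundle* $\{H_t,P_{t,1},\dots,P_{t,W}\}$, for each $t$;
- the *single* $\{P_{t,l}\}$, for each $t$ and $l$.

Filling the groups $P_{t,l}$ with singles takes $W$ times as many people as filling them with bundles. In return, it leaves $H_t$ free for replacements.

The groups $G_e$ form one feature, the groups $G_v$ and $H_t$ form another, and each $l$ gives one more. Set
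$$k=W+(Q-1)s+Ws,\qquad B=k+3W,\qquad\tilde d_i=\gamma s/n .$$
The instance has polynomial size. By fact 1, for large $\nu$ we have $\nu\le m=O(\nu^{1+3a})$ and $B\le2Ws$. Every $\delta\in\Delta$ has $\mathbb E|D|=\gamma s$.

**In the planted case, $\mathrm{OPT}$ is small.** Form a panel from all regulars, $s$ random bundles for each $t\ne t^*$, and $s$ random singles for each pair $(t^*,l)$. It has size $k$ and meets every quota. As alternates, add one random person of each abundant type that contains some $G_e$. This reserve has size $B$.

Fix $D$ with $|D|\le\nu^{1-2a}$. Except with probability at most $|D|/\nu$, it contains no chosen abundant person. In that event we replace the missing regulars of $E^*$ through $H_{t^*}$, using fact 2. We replace the other missing regulars through endpoints, using fact 3. The resulting violation is zero. In all other cases the empty panel has violation $1$. By Markov's inequality,
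$$\mathrm{OPT}\le\frac{\gamma s}{\nu^{1-2a}}+\frac{\gamma s}{\nu}=O(\nu^{4a-1}).$$
Since $a<\varepsilon/7$, it follows that $m^{1-\varepsilon}\mathrm{OPT}+m^{-\varepsilon}=o(1)$.

**A good reserve reveals $t^*$.** Given $y$, call $t$ *marked* if the singles at position $t$ have total $y$-mass at least $Ws/10$. The budget allows at most $20$ marked positions.

In the planted case, let $D^*$ be a set of $s$ regulars that includes those of $E^*$. Let $\delta^*$ choose $D^*$ with probability $\gamma$, and $\emptyset$ otherwise. Its marginals sum to $\gamma s$. They lie in $[0,\gamma]$, as do the $\tilde d_i$. So $\delta^*\in\Delta$.

We claim that if $L(y,D^*)\le1/20$, then $t^*$ is marked. Suppose not, and let $z$ attain $L(y,D^*)$. For some $l$, the singles of $(t^*,l)$ have mass below $s/10$. The lower quota on $P_{t^*,l}$ then forces the bundles at $t^*$ to have $z$-mass at least $0.85s$. Since $z(H_{t^*})\le1.05s$, the types $\{G_e,H_{t^*}\}$ have total $z$-mass at most $0.2s$. Therefore
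$$0.95\cdot\frac s3\le\sum_{e\in E^*}z(G_e)\le0.2s+1.05\,C|Z|=0.2s+o(s).$$
This is a contradiction for large $\nu$.

**The test.** Run the supposed algorithm, and answer "planted" exactly when $t^*$ is marked. In the planted case, its guarantee against $\delta^*$ gives $\gamma\,\mathbb EL(y,D^*)=o(1)$. By Markov's inequality and the claim, $t^*$ is marked with probability $1-o(1)$. In the null case, $t^*$ is independent of the instance. It is then marked with probability at most $20/Q+o(1)$. This contradicts PDS. ∎

#### Part (b)

Put $\zeta=2^{-(\log\nu)^{1-\varepsilon/2}}$. Manurangsi (2026, Theorem 1) proves the following under Almost-ETH. Given a graph on $\nu$ vertices and an integer $\kappa$, no polynomial-time algorithm distinguishes the case where the graph has a $\kappa$-clique from the case where every $\kappa$ vertices span at most $\zeta\binom\kappa2$ edges.

Put $s=\binom\kappa2$ and $C=\lfloor(\kappa-1)/4\rfloor$. We may assume that $\nu$ is large, $|E|\ge s$ and $\kappa\ge8$, so $C\ge\kappa/8$. Keep only the groups $G_e$ and $G_v$, the regulars, and $s\nu$ people of each type $\{G_e,G_v\}$. Set $k=|E|$, $B=n$ and $\tilde d_i=\gamma s/n$. Inviting everyone is optimal.

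Suppose there is a clique. The adversary removes its $s$ regulars with probability $\gamma$. A seating with violation $\lambda$ must then satisfy
$$(1-\lambda)s\le(1+\lambda)C\kappa\le(1+\lambda)s/2 .$$
So $\lambda\ge1/3$, and $\mathrm{OPT}\ge\gamma/3$.

In the other case, suppose $X$ spans more than $C|X|$ edges. Then $|X|>2C$, so $X$ spans more than $\kappa^2/32>\zeta s$ edges. This forces $|X|>\kappa$. Averaging over the $\kappa$-subsets of $X$ gives $C|X|<\zeta|X|^2/2$. Hence $X$ spans more than $2C^2/\zeta\ge s/(16\zeta)$ edges.

Every set of at most $s/(16\zeta)$ edges is therefore $C$-assignable. This number is below $s\nu$, so that many dropouts cannot exhaust an abundant type. Thus $L(\mathbf 1,D)=0$ whenever $|D|\le s/(16\zeta)$. Markov's inequality gives $\mathrm{OPT}\le16\gamma\zeta$.

The two cases differ by a factor of at least $1/(48\zeta)$. Since $m=O(\nu^2)$, an estimate within $2^{(\log m)^{1-\varepsilon}}$ would separate them for large $\nu$. ∎

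### C.2 Proof of Theorem 6

**The inequality.** By the minimax theorem, some $\delta\in\Delta$ satisfies $\mathbb E_\delta h(p\setminus D)\ge\mathrm{ROB}$ for all $p\in\mathcal Y$. Let $d$ be its marginals, and let $y$ attain $\mathrm{OPT}$. Fix $\theta$, and let $z$ attain $L(y,D_\theta)$. Since $\alpha=0$ and $z\le y$, we have $z\in\mathcal Y$.

Let $f_j=z(N_j\cap D)/z(N_j)$, with $0/0=0$. Everyone in the support of $z$ has $d_i\le\theta$, so $\mathbb E_\delta f_j\le\theta$. Dropouts cannot increase the violation of an upper quota. For a lower quota,
$$\frac{\ell_j-z(N_j\setminus D)}{u_j}=(1-f_j)\frac{\ell_j-z(N_j)}{u_j}+f_j\frac{\ell_j}{u_j}\le h(z)+f_j .$$
So $h(z\setminus D)\le h(z)+\sum_jf_j$, and $\mathrm{ROB}\le L(y,D_\theta)+m\theta$. Also $\mathrm{ROB}\le1$, because $0\in\mathcal Y$. Therefore
$$\mathrm{OPT}\ge\Psi(y,d)\ge\int_0^{\mathrm{ROB}/m}(\mathrm{ROB}-m\theta)\,d\theta=\frac{\mathrm{ROB}^2}{2m}.$$

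**The instances.** Take integers $M,R\ge1$, and $\tau\le1/4$ with $1/\tau$ an integer. Let $k=RM/\tau$, $\gamma=\alpha=0$, $\beta=1$ and $B=n$. One feature has groups $G_1,\dots,G_M$ with quotas $[1,1]$. For each $l\in[R]$, a binary feature has a group $H_l$ with quotas $[M,M]$. Thus $m=M+2R+2$. The pool contains:

- for $j\in[M]$ and $0\le r\le R$, a person $(j,r)$ with dropout probability $r/k$, who lies in $G_j$ and in every $H_l$ with $l>r$;
- for each $l$, $M$ people who lie only in $H_l$ and never drop out;
- $k-(R+1)M$ *fillers*, who lie in none of these groups and never drop out.

**With alternates.** Invite everyone. For each $j$, seat $(j,r_j)$, where $r_j$ is the largest index present. Complete each $H_l$ to $M$ members using people of the second kind, and seat all fillers. Only the size quota is violated. The shortfall is the number of pairs $(j,l)$ with $r_j<l$. This event requires $(j,l)$ to drop out, so it has probability at most $l/k$. Hence
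$$\mathrm{OPT}\le\frac{MR(R+1)}{2k^2}=\frac{\tau^2}{2M}\Big(1+\frac1R\Big).$$

**Without alternates.** For each $(j,l)\in[M]\times[R]$, the adversary removes $\{(j,r):r\ge l\}$ with probability $1/k$. With the remaining probability $1-\tau$, nobody drops out. The marginals are as required.

Fix a panel $p$, and let $\Lambda$ be its loss against this distribution. Put $h_0=h(p)$, $x_{jl}=\sum_{r<l}p_{(j,r)}$ and $X=\sum_{j,l}x_{jl}$. The size quota bounds $p(N)$ from below, and the upper quotas bound it from above:
$$(1-h_0)k\le p(N)\le\big[k-(R+1)M\big]+(1+h_0)M+\sum_l\Big[(1+h_0)M-\sum_jx_{jl}\Big].$$
So $X\le h_0(k+(R+1)M)\le(1+2\tau)h_0k$. In scenario $(j,l)$, group $G_j$ has violation at least $1-x_{jl}$. Therefore
$$\Lambda\ge(1-\tau)h_0+\frac{RM-X}k\ge\tau-3\tau h_0 .$$
Also $\Lambda\ge(1-\tau)h_0\ge3h_0/4$. Combining the two bounds gives $\mathrm{ROB}\ge\tau/(1+4\tau)$.

Let $\tau\to0$, $R\to\infty$ and $M/R\to\infty$. Then $\mathrm{ROB}^2/(m\cdot\mathrm{OPT})\to2$. For $M=R=1$ we have $m=5$ and $\mathrm{ROB}/\mathrm{OPT}\ge1/(2\tau)$. ∎

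### C.3 Proof of Proposition 8

Take a CNF formula. The panelists are a person $x_v$ for each variable $v$ and one more person $o$. Each has dropout probability $1/2$, and $\gamma=0$. The alternates are a person $\bar x_v$ for each variable and a person for each clause. They never drop out. The size $k$ is the number of panelists. Each of the following groups defines a binary feature:

- $\{x_v,\bar x_v\}$ for each variable, with quotas $[1,1]$;
- for each literal, its person together with the clauses that contain it, with quotas $[0,1]$;
- $o$ together with all clauses, with quotas $[1,1]$.

The panel meets these quotas. Given a dropout set, call $v$ true if $x_v$ appears. Zero violation forces the person of each true literal to be fully seated, and the person of each false literal to be unseated. It therefore excludes every satisfied clause.

If $o$ appears, seating $o$ and the true literals meets all quotas. If $o$ drops out, the quotas can be met exactly when some clause is unsatisfied, in which case that clause replaces $o$. Independent dropouts give every subset of the panel positive probability. So the worst-case loss is zero if and only if the formula is unsatisfiable. ∎
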